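# Kinetic Friction Implements Adam: Trajectory Equivalence and Convergence Rates without Linear Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizers iKFAD and CD of Karoni, Rajpal, Leimkuhler and Stoltz match Adam on transformers, although they never rescale a gradient. Their existing theory does not explain why. We prove that kinetic friction, driven by minibatch noise, generates Adam's preconditioner. When noise dominates the gradient, iKFAD without linear damping follows the trajectory of Adam on the same minibatches, under an explicit change of hyperparameters and with dimension-free constants. CD follows Adam up to an additional noise of 6.7% of Adam's variance, and cubic damping is the only friction law that gives Adam's preconditioner. Without assuming that noise dominates, we also prove that both schemes attain the coordinate-wise convergence rate of adaptive methods on smooth nonconvex objectives. Momentum SGD can need a factor of the dimension more iterations. Applied to the published hyperparameters of iKFAD and CD, our formulas recover the independently tuned Adam learning rate within a factor of three on all six transformer benchmarks.

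## 1 Introduction

Transformers train markedly better with Adam [4] than with momentum SGD (mSGD), and the difference is usually credited to per-parameter learning rates. Karoni, Rajpal, Leimkuhler and Stoltz [1] recently matched Adam with two optimizers that have no such rates. With all operations on vectors taken coordinate-wise, their dynamics are

$$
\begin{aligned}
\text{iKFAD:}\quad &\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p-\xi p,\qquad \dot\xi=p^2/\rho-\alpha\xi,\\
\text{CD:}\quad &\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p-cp^3 .
\end{aligned}
$$

The convergence rates in [1] assume strong convexity and come from the linear friction $\gamma>0$. Yet the experiments work equally well with $\gamma=0$. This leaves open why nonlinear friction should perform like Adam, and whether it has any provable advantage over mSGD.

A heuristic calculation suggests the answer. Take step size $h$ and a coordinate whose gradient noise has standard deviation $\sigma$. The noise heats the momentum to $\mathbb E p^2\approx h\sigma^2/(2\xi)$, while the feedback law sets $\xi\approx\mathbb Ep^2/(\alpha\rho)$. Together these give $\xi\approx\sigma\sqrt{h/(2\alpha\rho)}$. The mean displacement per step is then

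$$
-h\,\frac{\nabla f}{\xi}\approx-\sqrt{2\alpha\rho h}\;\frac{\nabla f}{\sigma},
$$

which is the mean Adam step. We make this mechanism rigorous for the discrete schemes of [1] with $\gamma=0$.

- **iKFAD follows Adam** with $\eta=\sqrt{\rho(e^{2\alpha h}-1)}$ and $\beta_2=e^{-2\alpha h}$. Its rescaled squared friction follows Adam's second-moment buffer (Theorem 1).
- **CD follows Adam** with $\eta\approx0.956\sqrt{h/c}$, up to a small additional noise, without storing a second buffer (Theorem 2). No other friction law has Adam's response to the noise level (Theorem 3).
- **Both close the gap.** They attain the $\ell_1$ stationarity rate of adaptive methods (Theorem 4), which mSGD cannot attain (Proposition 5).

## 2 Methodology

Let $f:\mathbb R^d\to\mathbb R$, and let $G(x,\omega)$ be a stochastic gradient with $\mathbb EG(x,\omega)=\nabla f(x)$. The minibatches $\omega_0,\omega_1,\dots$ are i.i.d., and $\mathbb E_n$ denotes expectation given $\mathcal F_n=\sigma(\omega_k:k<n)$. Write

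$$
g_n=G(x_n,\omega_n),\qquad \bar g_n=\nabla f(x_n),\qquad \zeta_n=g_n-\bar g_n,\qquad \varsigma(x)=\big(\mathbb EG(x,\omega)^2\big)^{1/2}.
$$

The usual vector norms are $|\cdot|_1$ and $|\cdot|_2$, and $|x|=d^{-1/2}|x|_2$ is the root mean square of the coordinates. For a random scalar or vector, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\|X\|=\|X\|_2$. Initial states are deterministic and initial momenta are zero.

For $\gamma=0$, the splitting schemes of [1] set $x_{n+1}=x_n+hp_{n+1}$, where

$$
\text{iKFAD:}\quad p_{n+1}=e^{-h\xi_n}p_n-hg_n,\qquad \xi_{n+1}^2=e^{-2\alpha h}\Big(\xi_n^2+\frac{1-e^{-2h\xi_n}}{\rho}\,p_n^2\Big),
$$

$$
\text{CD:}\quad p_{n+1}=\frac{p_n}{\sqrt{1+2chp_n^2}}-hg_n .
$$

We compare them with Adam, without bias correction or stabilizing constant. Adam starts at $x_0'=x_0$ and evaluates its own gradients $g_n'=G(x_n',\omega_n)$ on the same minibatches. With $\nu=1-\beta_2$, it reads

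$$
M_{n+1}=\beta_1M_n+(1-\beta_1)g_n',\qquad v_{n+1}=\beta_2v_n+\nu g_n'^2,\qquad x'_{n+1}=x_n'-\eta\frac{M_{n+1}}{\sqrt{v_{n+1}}}. \tag{1}
$$

For iKFAD, define

$$
\eta=\sqrt{\rho(e^{2\alpha h}-1)},\quad \beta_2=e^{-2\alpha h},\quad \theta=\frac{h^2}{\eta},\qquad m_n=-\frac{p_n}h,\quad u_n=\Big(\frac{\eta\,\xi_n}{h}\Big)^2. \tag{2}
$$

Every triple $\eta,\theta>0$, $\beta_2\in(0,1)$ arises from exactly one $(h,\alpha,\rho)$. Put $a_n=e^{-\theta\sqrt{u_n}}$ and $D_n=(1-a_n^2)m_n^2$. Substitution gives, exactly,

$$
m_{n+1}=a_nm_n+g_n,\qquad u_{n+1}=\beta_2u_n+\nu D_n,\qquad x_{n+1}=x_n-\eta\theta m_{n+1}. \tag{3}
$$

Thus $u$ obeys Adam's second-moment recursion, fed by the dissipated energy $D_n$ in place of $g_n^2$. Squaring the first equation relates the two:

$$
D_n-g_n^2=m_n^2-m_{n+1}^2+2a_nm_ng_n . \tag{4}
$$

The first difference on the right telescopes. The last term is nearly a martingale increment when noise dominates.

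A second identity shows where $u$ acts. Let $P_n=\theta/(1-a_n)$ and $z_n=x_n-\eta P_na_nm_n$. Since $P_na_n+\theta=P_n$, we have $z_{n+1}=x_n-\eta P_{n+1}m_{n+1}$, and so

$$
z_{n+1}=z_n-\eta(P_ng_n+e_n),\qquad e_n=(P_{n+1}-P_n)m_{n+1}. \tag{5}
$$

As a function of $r=\sqrt u$, the quantity $P(r)=\theta/(1-e^{-\theta r})$ satisfies

$$
\max(\theta,1/r)\le P(r)\le\theta+1/r,\qquad -1/r^2\le P'(r)\le0. \tag{6}
$$

For small friction, $P_n$ is therefore close to $1/\sqrt{u_n}$.

For CD, define $\eta_0=\sqrt{h/c}$, $\theta=\sqrt{ch^3}$ and $w_n=\sqrt{ch}\,p_n$. Then

$$
w_{n+1}=\phi(w_n)-\theta g_n,\qquad x_{n+1}=x_n+\eta_0w_{n+1},\qquad \phi(w)=\frac{w}{\sqrt{1+2w^2}} . \tag{7}
$$

Here the friction fluctuates as fast as the momentum. We obtain the analogue of (5) from a Poisson equation.

## 3 Related Work

Friction-adaptive descent was introduced in [2] and made coordinate-wise in [1], which notes informally that iKFAD and Adam both regulate each parameter's momentum. Rajpal and Leimkuhler [3] prove algebraic decay at $\gamma=0$ for deterministic, strongly convex, continuous-time dynamics of this family. They leave the discrete stochastic setting open.

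Gradient noise is known to raise the friction of a sampling thermostat [5, 6, 7]. There the temperature is fixed, so the friction grows like $\sigma^2$. The decay term $-\alpha\xi$ of iKFAD leads to the power $\sigma$ instead. Adai [8] sets per-parameter momentum from an explicit second-moment estimate. Lindner [9] computes the diffusion coefficient of a free particle with nonlinear friction. The fact that this coefficient is independent of the noise level for cubic friction belongs to that literature, and it underlies the variance constant in Theorem 2.

Malladi et al. [10] derive stochastic differential equations for Adam in the noise-dominated regime and give empirical support for that regime. Coordinate-wise $\ell_1$ rates are known for AdaGrad [11], for sign descent [12], and for Adam with per-coordinate stabilizing constants [13]. Dimension-dependent lower bounds appear in [11, 12] for SGD and in [14] for mSGD with matrix parameters. Proposition 5 is of the same type. We prove it because the hard instances must also satisfy our hypotheses for CD.

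Our proofs use three standard devices: shifted iterates for momentum methods [15], Poisson-equation correctors [16], and logarithmic telescoping for adaptive step sizes [17].

## 4 Theoretical Results

The two trajectory theorems use the following hypothesis. It allows nonconvex objectives and noise that is non-Gaussian, state-dependent and correlated across coordinates.

**Assumption 1.** There are scales $s\in(0,\infty)^d$ and constants $K\ge1$, $\lambda\in(0,1]$ such that, for all $x,y,i$:

- (a) $|G_i(x,\omega)|\le Ks_i$ and $\varsigma_i(x)\ge s_i$;
- (b) $\|(G(x,\omega)-G(y,\omega))/s\|\le K|x-y|$;
- (c) $|\partial_if(x)|\le\lambda s_i$ and $|(\nabla f(x)-\nabla f(y))/s|\le\lambda|x-y|$.

The number $\lambda$ is the signal-to-noise ratio of one minibatch. Some restriction on it is necessary. Under a constant exact gradient $F$, both friction dynamics have steady speed proportional to $|F|^{1/3}$, whereas Adam's speed does not depend on $|F|$.

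Put $b_-=\theta\min_is_i$ and $b_+=\theta\max_is_i$. These measure the friction per step. We consider horizons $N$ with

$$
N(\eta\lambda+\eta^2)\le T, \tag{8}
$$

over which drift or noise can move every coordinate a distance of order one. In Theorems 1 and 2, $C$ depends only on $K$, $T$ and $\beta_1\in[0,1)$. It does not depend on $d$ or $s$.

### 4.1 iKFAD and Adam

**Theorem 1.** *Let Assumption 1 and (8) hold. Relate iKFAD and Adam by (2), and start them with $u_0=v_0\ge s^2$. Suppose that*

$$
\varepsilon:=b_++\frac{\sqrt\nu+\lambda+\eta+N\eta\nu}{\sqrt{b_-}}\le1 .
$$

*Then there is an event $\Omega$ of probability at least $1-CdNe^{-1/(C\varepsilon)}$ such that, for all $n\le N$,*

$$
\big\|(x_n-x_n')\mathbf 1_\Omega\big\|+\Big\|\frac{(\eta\xi_n/h)^2-v_n}{s^2}\,\mathbf 1_\Omega\Big\|\le C\varepsilon .
$$

*Proof.* See Appendices A and B. ∎

Consider the scaling of [10], in which $\lambda=O(\eta)$, $\nu=O(\eta^2)$ and $N\asymp\eta^{-2}$. Choosing $b_\pm\asymp\eta^{2/3}$ gives $\varepsilon=O(\eta^{2/3})$. The trajectories have random fluctuations of order one in this regime, and the two optimizers reproduce the same fluctuations. The condition on $u_0$ holds for any sufficiently large common initial friction.

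### 4.2 CD and Adam

Define

$$
\kappa_1=\frac{2\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.956,\qquad \kappa_2=\frac2{\kappa_1^2}\int_0^{\pi/4}\sqrt{\tan t}\,dt-1\approx0.067 .
$$

Let $\ell$ be the Lipschitz constant of $\varsigma/s$ in the norm $|\cdot|$. Assumption 1(b) gives $\ell\le K$. The martingale $Z_n=\sum_{k<n}\zeta_k/\varsigma(x_k)$ is the normalized gradient noise. Its coordinate-wise predictable variation is $\langle Z\rangle_n=n(1+O(\lambda^2))$.

**Theorem 2.** *Run CD, and run Adam with $\eta=\kappa_1\sqrt{h/c}$, $\beta_2\in(0,1)$ and $v_0=\varsigma(x_0)^2$. Let Assumption 1 and (8) hold, and suppose that*

$$
\varepsilon:=\sqrt{\frac{b_+}{b_-}}\Big(\frac{\eta+\lambda}{\sqrt{b_-}}+N\eta^2\ell\Big)+\sqrt{b_+}+\sqrt\nu+N\eta(b_++\nu)+\frac{\ell\eta}{\nu}\le1 .
$$

*There is a martingale $W$ with $W_0=0$ such that the following hold for all $n\le N$.*

1. *$\eta^2\|\langle W\rangle_n-\kappa_2n\|+\eta^2\|\langle W,Z\rangle_n\|\le C\varepsilon$.*
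2. *If $-\eta(W_{n+1}-W_n)$ is added to the position update in (1), then $\|(x_n-x_n')\mathbf 1_\Omega\|\le C\varepsilon$, for an event $\Omega$ of probability at least $1-dNe^{-1/(C\nu)}$.*
3. *For unmodified Adam, the same statement holds with the bound $C(\varepsilon+\eta\sqrt N)$.*

*Proof.* See Appendix C. ∎

If the noise variances do not depend on $x$, then $\ell\le\lambda^2$. The scaling of [10], with $\nu\asymp\eta^2$ and $b_\pm\asymp\eta^{4/3}$, then gives $\varepsilon=O(\eta^{1/3})$. In this limit, dropping the second buffer costs a 6.7% increase in the noise variance of each coordinate.

For general state-dependent noise, one can take $\lambda=\eta^{1/2}$, $N\asymp(\eta\lambda)^{-1}$ and $b_\pm\asymp\nu=\eta^{2/3}$. Then CD and unmodified Adam differ by $O(\eta^{1/6})$.

Higher odd powers are mentioned in [1] as alternatives to the cube. To compare friction laws, consider one coordinate under a constant force $F$ and white noise of amplitude $\mathsf s=\sqrt h\,\sigma$:

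$$
dp=-(F+\Phi'(p))\,dt+\mathsf s\,dB_t .
$$

Here $\Phi$ is even, $C^1$ and strictly convex, with $\Phi(0)=0$. For small $F$, the stationary density is proportional to $e^{-2(\Phi(p)+Fp)/\mathsf s^2}$. The mobility $\mathcal M(\mathsf s)=-\partial_F\mathbb Ep\,|_{F=0}$ is the induced preconditioner. Adam's normalization corresponds to $\mathcal M\propto1/\mathsf s$.

**Theorem 3.** *The function $\mathsf s\,\mathcal M(\mathsf s)$ is constant on some nonempty open interval if and only if $\Phi'(p)=cp^3$ for some $c>0$.*

*Proof.* See Appendix D. ∎

### 4.3 Convergence without Linear Damping

We now drop Assumption 1 and the horizon restriction (8).

**Assumption 2.** There are $L,\sigma\in(0,\infty)^d$, $\Delta>0$, $q>2$ and $K_q<\infty$ such that $f(x_0)-\inf f\le\Delta$ and, for all $x,y,i$,

$$
|L^{-1/2}(\nabla f(x)-\nabla f(y))|_2\le|L^{1/2}(x-y)|_2,
$$

$$
\operatorname{Var}G_i(x,\omega)\le\sigma_i^2,\qquad \mathbb E|G(x,\omega)-\nabla f(x)|_2^q\le K_q .
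$$

For even $N$, put

$$
\mathcal G_N=\frac2N\sum_{n=N/2}^{N-1}\mathbb E|\nabla f(x_n)|_1,\qquad \eta_*=\sqrt{\frac{\Delta}{|L|_1N}},\qquad \mathcal R_N=\Big(\frac{\Delta|L|_1|\sigma|_1^2}{N}\Big)^{1/4}.
$$

**Theorem 4.** *Let Assumption 2 hold. The following bounds hold for all even $N\ge N_0$, where $N_0$ depends only on $d$ and the constants in the hypotheses.*

1. *iKFAD with $\eta=\eta_*$, $\theta=1/|\sigma|_1$, $\beta_2=(2d)^{-4/N}$ and $\xi_0=1/h$ satisfies $\mathcal G_N\le15\,\mathcal R_N$.*
2. *Suppose also that, for some $K$, we have $|G_i|\le K$, $\varsigma_i\ge1/K$, and $\varsigma$ is $K$-Lipschitz. Then CD with $\eta_0=\eta_*$ and $\theta=N^{-1/3}/|\sigma|_1$ satisfies $\mathcal G_N\le5\,\mathcal R_N$.*

*Proof.* See Appendix E. ∎

The rate $\mathcal R_N$ is that of the AdaGrad bound in [11], without its logarithm and its extra term of order $|\sigma|_1N^{-1/4}$. It matches the finite-variance Adam bound of [13], whose tuning uses every $L_i$ and $\sigma_i$. Our hyperparameters are scalars and use only their sums. In exchange, we need a moment of order above two and the threshold $N_0$.

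Recall that mSGD is $p_{n+1}=\mu p_n+g_n$, $x_{n+1}=x_n-hp_{n+1}$.

**Proposition 5.** *Fix $d\ge1$. For all sufficiently large even $N$, all $h>0$ and all $\mu\in[0,1]$, there is a problem in dimension $d+1$ on which mSGD has*

$$
\mathcal G_N\ge\tfrac1{40}(d/N)^{1/4}.
$$

*The problem satisfies all hypotheses of Theorem 4 with $\Delta=|L|_1=|\sigma|_1=2$, and its other constants depend only on $d$.*

*Proof.* See Appendix F. ∎

On this class and for small $\epsilon$, iKFAD and CD reach $\mathcal G_N\le\epsilon$ in $O(\epsilon^{-4})$ steps, while the worst-case rate of tuned mSGD corresponds to $\Omega(d\epsilon^{-4})$ steps. CD gains this factor with the same memory and the same number of hyperparameters as mSGD.

## 5 Numerical Comparison

The three optimizers were tuned by separate searches in [1]. If they implement the same update, the optimal iKFAD and CD parameters should map to approximately the optimal Adam learning rate. Table 1 evaluates our formulas on the reported best configurations, with no fitted constant.

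**Table 1.** Learning rates in units of $10^{-4}$.

| Task | Tuned Adam | iKFAD: $\sqrt{\rho(e^{2\alpha h}-1)}$ | CD: $\kappa_1\sqrt{h/c}$ |
|---|---|---|---|
| TinyViT | 5.5 | 3.4 | 5.3 |
| DistilBERT, SST-2 | 0.38 | 0.30 | 0.58 |
| DistilBERT, QNLI | 0.35 | 0.42 | 0.12 |
| GPT2-Nano | 16.8 | 21.6 | 14.1 |
| GPT2-XS | 6.5 | 3.1 | 2.5 |
| GPT2-S | 1.05 | 1.26 | 0.70 |

All twelve values lie within a factor of three of the tuned rate. For comparison, that rate varies by a factor of 48 across tasks, $c$ by three orders of magnitude, and $\rho$ by four. This suggests initializing a hyperparameter search by converting a known Adam learning rate.

These configurations have $\gamma<0.05$, which we ignore. For QNLI, the two hyperparameter tables of [1] disagree on $\rho$, and we use the value $6.71\times10^{-9}$ from the ablation table. The remaining iKFAD and CD configurations in that table give ratios between 0.18 and 3.6. We omit ResNet-18, whose tuned $\gamma$ is substantial.

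## 6 Conclusion

A momentum variable must dissipate the energy that gradient noise injects into it. Friction driven by kinetic energy therefore measures the second moment of the stochastic gradient. For iKFAD and for cubic damping, the resulting mobility is Adam's preconditioner. This explains why linear damping can be removed and why both methods can perform like Adam.

**Limitations and Future Work.** The trajectory theorems require bounded stochastic gradients and a small signal-to-noise ratio, and their constants grow with $T$. We ran no new training experiments and have not checked that the runs in Table 1 satisfy these hypotheses. Theorem 2 does not reach $N\asymp\eta^{-2}$ when the noise depends strongly on the state. The threshold in Theorem 4 depends on the dimension, and Proposition 5 concerns fixed hyperparameters.

## Appendix A. Comparison with Adam

In Appendices A–C we divide $g_i,m_i,M_i,\varsigma_i$ by $s_i$, and $u_i,v_i$ by $s_i^2$. Positions are unchanged. Equations (1) and (3)–(7) keep their form, with $\theta$ replaced in coordinate $i$ by $b=\theta s_i\in[b_-,b_+]$. We may thus take $s=1$. We write $\beta=\beta_2$.

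For $\mathcal F_k$-measurable vectors $c_k$ and $n\le N$, splitting $g_k=\bar g_k+\zeta_k$ and using orthogonality of martingale increments gives

$$
\eta\Big\|\sum_{k<n}c_kg_k\Big\|\le\eta(N\lambda+K\sqrt N)\max_k\|c_k\|\le C\max_k\|c_k\|. \tag{9}
$$

Let $r(v)=\sqrt{\max(v,1/4)}$, so that $1/r$ is bounded by 2 and is 4-Lipschitz. For an adapted process $x$ with gradients $g_k=G(x_k,\omega_k)$, define

$$
V_n[x]=\beta^nv_0+\nu\sum_{k<n}\beta^{n-1-k}g_k^2,\qquad \mathcal D_n[x]=x_n-x_0+\eta\sum_{k<n}\frac{g_k}{r(V_k[x])}.
$$

The defect $\mathcal D_n[x]$ measures how far $x$ is from solving the RMSProp recursion. Since $v_0\ge1$ and $\mathbb E_kg_k^2\ge1$, Azuma's inequality gives, in each coordinate,

$$
\mathbb P(V_n[x]<1/2)\le e^{-1/(C\nu)}. \tag{10}
$$

**Lemma 6.** *For square-integrable adapted processes $x,x'$ with the same initial point,*

$$
\max_{n\le N}\big(\|x_n-x_n'\|+\|V_n[x]-V_n[x']\|\big)\le C\max_{n\le N}\|\mathcal D_n[x]-\mathcal D_n[x']\|.
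$$

*Proof.* Call the maximum on the right $\mathsf D$, and let $d_n=\max_{k\le n}\|x_k-x_k'\|$. Assumption 1(a,b) gives $\|V_k[x]-V_k[x']\|\le2K^2d_k$. Set

$$
U_k=\frac{g_k-g_k'}{r(V_k[x])}+g_k'\Big(\frac1{r(V_k[x])}-\frac1{r(V_k[x'])}\Big).
$$

Then $\|U_k\|\le Cd_k$. The denominators are $\mathcal F_k$-measurable, so Assumption 1(c) gives $\|\mathbb E_kU_k\|\le C\lambda d_k$. From $x_n-x_n'=\mathcal D_n[x]-\mathcal D_n[x']-\eta\sum_{k<n}U_k$ we obtain

$$
d_n^2\le3\mathsf D^2+C(\eta^2+N\eta^2\lambda^2)\sum_{k<n}d_k^2 .
$$

The discrete Grönwall inequality and (8) finish the proof. ∎

Define *floored Adam* by replacing $\sqrt{v_{n+1}}$ with $r(v_{n+1})$ in (1). It coincides with Adam as long as $v_n\ge1/4$. Since $r(\beta v)\ge\sqrt\beta\,r(v)$, for all $v,D\ge0$ we have

$$
\Big|\frac1{r(\beta v+\nu D)}-\frac1{r(v)}\Big|\le2\nu+\frac{\nu D}{2r(\beta v)^3}. \tag{11}
$$

In particular, $1/r(v_n)$ changes by at most $C\nu$ per step. Each coordinate of $M_n$ is bounded by $K$, and

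$$
M_{n+1}=g_n'-\frac{\beta_1}{1-\beta_1}(M_{n+1}-M_n).
$$

Summation by parts therefore shows that floored Adam satisfies

$$
|\mathcal D_n[x']|\le C\eta(1+N\nu),\qquad n\le N. \tag{12}
$$

## Appendix B. iKFAD Trajectory Analysis

Define *floored iKFAD* by (3) with $a_n=e^{-b\,r(u_n)}$. Identities (4) and (5) remain valid. We analyze the two floored schemes and remove the floors at the end. The hypothesis $\varepsilon\le1$ implies $b\le1$, $\lambda\le\sqrt b$ and $\nu\le\min(b,1/2)$. Steps 1–3 concern one coordinate.

We use the following inequality [18]: if $q\ge2$ and $\mathbb E[Y\mid X]=0$, then

$$
\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2. \tag{13}
$$

**Step 1: momentum.** We have $a_n\le a:=e^{-b/2}$ and $1-a\ge b/3$. By (13) and convexity,

$$
\|m_{n+1}\|_q^2\le(a\|m_n\|_q+\lambda)^2+4qK^2\le a\|m_n\|_q^2+\frac{\lambda^2}{1-a}+4qK^2 .
$$

Hence $\|m_n\|_q\le C\sqrt{q/b}$ for all $n$ and all $q\ge2$.

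**Step 2: friction.** Write $V_n=V_n[x]$. By (4),

$$
u_n-V_n=\nu\sum_{k<n}\beta^{n-1-k}\big[(m_k^2-m_{k+1}^2)+2a_km_k\bar g_k+2a_km_k\zeta_k\big].
$$

After summation by parts, the first part has $L^q$ norm at most $2\nu\sup_k\|m_k\|_{2q}^2\le Cq\nu/b$. The second has norm at most $C\lambda\sqrt{q/b}$. By (13), the squared norm of the third is at most

$$
Cq\nu^2\sum_{j\ge0}\beta^{2j}\frac qb\le\frac{Cq^2\nu}b .
$$

Therefore

$$
\|u_n-V_n\|_q\le Cq\,\frac{\sqrt\nu+\lambda}{\sqrt b}\le Cq\varepsilon . \tag{14}
$$

**Step 3: defect.** Summing (5) gives

$$
\mathcal D_n[x]=\eta P_na_nm_n-\eta\sum_{k<n}e_k-\eta\sum_{k<n}\Big(P_k-\frac1{r(V_k)}\Big)g_k .
$$

The first term has norm at most $C\eta/\sqrt b$.

For the second, use $D_k\le2b\,r(u_k)m_k^2$ together with (6) and (11). This gives $|P_{k+1}-P_k|\le C\nu(1+bm_k^2)$. Step 1 and Hölder's inequality then yield $\|e_k\|\le C\nu/\sqrt b$, so the second term has norm at most $CN\eta\nu/\sqrt b$.

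For the third, (6) gives $|P_k-1/r(V_k)|\le b+4|u_k-V_k|$. By (9) and (14), this term has norm at most $C\varepsilon$. Thus $\|\mathcal D_n[x]\|\le C\varepsilon$.

**Step 4: conclusion.** Lemma 6, (12) and (14) give $\|x_n-x_n'\|+\|u_n-v_n\|\le C\varepsilon$ for the floored schemes.

Apply Markov's inequality to (14) with $q=1/(4eC\varepsilon)$. After enlarging $C$, in each coordinate

$$
\mathbb P(|u_n-V_n|>1/4)\le Ce^{-1/(C\varepsilon)}.
$$

If that choice of $q$ is less than 2, the bound is trivial. Let $\Omega$ be the event that all coordinates of $u_n$ and $v_n$ are at least $1/4$ for $n\le N$. By (10) and a union bound, $\Omega$ has the stated probability. On $\Omega$, both floored schemes coincide with the original ones. This proves Theorem 1. ∎

## Appendix C. CD Trajectory Analysis

### C.1 A Discrete Itô Formula

This subsection uses only Assumption 1(a) and $b\le1$. Fix a coordinate and set

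$$
\varsigma_n=\varsigma(x_n)\in[1,K],\qquad B_n=b\varsigma_n,\qquad y_n=w_n/\sqrt{B_n},\qquad \hat g_n=g_n/\varsigma_n .
$$

Then $\mathbb E_n\hat g_n^2=1$.

We first show that $|w_n|\le Cb^{1/3}$. The map $\phi$ is odd and increasing, and $\phi(w)\le w-w^3/3$ on $[0,1]$. If $3Kb\le1$, the interval $|w|\le(3Kb)^{1/3}$ is therefore invariant. Otherwise the bound follows from $|w_n|\le1+K$.

Let $\varpi$ be the probability measure with density proportional to $e^{-y^4/2}$. For a Lipschitz $C^1$ function $H$ with $\varpi(H)=0$, define $\Psi$ by $\Psi(0)=0$ and

$$
\Psi'(y)=2e^{y^4/2}\int_y^\infty H(t)e^{-t^4/2}\,dt .
$$

It solves the Poisson equation $\frac12\Psi''-y^3\Psi'=-H$.

**Lemma 7.** *The functions $\Psi$, $(1+y^2)\Psi'$, $(1+|y|^3)\Psi''$ and $\Psi'''$ are bounded, and*

$$
\begin{aligned}
B_nH(y_n)={}&\Psi(y_n)-\Psi(y_{n+1})-\sqrt{B_n}\,\Psi'(y_n)\hat g_n+\tfrac12B_n\Psi''(y_n)(\hat g_n^2-1)\\
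&+O\big(b^{3/2}+|\varsigma_{n+1}-\varsigma_n|\big).
\end{aligned} \tag{15}
$$

*The implied constant is deterministic and depends only on $K$ and $H$.*

*Proof.* For $y\ge1$, integration by parts gives

$$
\Psi'(y)=\frac{H(y)}{y^3}+e^{y^4/2}\int_y^\infty\Big(\frac{H(t)}{t^3}\Big)'e^{-t^4/2}dt=\frac{H(y)}{y^3}+O(y^{-6}).
$$

The same expansion holds for $y\le-1$, because $\varpi(H)=0$. The bounds follow from $\Psi''=2y^3\Psi'-2H$ and $\Psi'''=6y^2\Psi'+2y^3\Psi''-2H'$.

Drop the index $n$ and let $\tilde y=w_{n+1}/\sqrt B$. Then $\tilde y=y-\sqrt B\hat g-\delta$, where

$$
\delta=\frac{w-\phi(w)}{\sqrt B}=By^3+O(B^2|y|^5),\qquad |\delta|\le B|y|^3\le C\sqrt b .
$$

Expand $\Psi(\tilde y)$ to second order about $y$. Replacing $\delta$ by $By^3$ in the linear term costs $O(B^2|y|^3)$. Omitting $\delta$ from the quadratic term costs $O(\sqrt b\,|\delta\Psi''(y)|)$. Both errors and the cubic remainder are $O(b^{3/2})$. The Poisson equation now gives (15) with $\tilde y$ in place of $y_{n+1}$.

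Finally, $y_{n+1}=\tilde y\sqrt{\varsigma_n/\varsigma_{n+1}}$ and $y\Psi'(y)$ is bounded. Hence $|\Psi(y_{n+1})-\Psi(\tilde y)|\le C|\varsigma_{n+1}-\varsigma_n|$. ∎

Let $\chi$ be the solution for $H(y)=y$. Its derivative is the Gaussian Mills ratio evaluated at $y^2$:

$$
\chi'(y)=e^{y^4/2}\int_{y^2}^\infty e^{-t^2/2}dt,\qquad \frac1{1+y^2}\le\chi'(y)\le\sqrt{\frac\pi2}. \tag{16}
$$

The bounds hold because the Mills ratio at $a\ge0$ is decreasing and is at least $2/(a+\sqrt{a^2+4})$ [19].

Define $z_n=x_n+\eta_0(\chi(y_n)/\sqrt{B_n}-w_n)$. Then $z_0=x_0$ and $|z_n-x_n|\le C\eta_0/\sqrt b$. Dividing (15) by $\sqrt{B_n}$ gives

$$
z_{n+1}-z_n=\eta_0\Big[-\chi'(y_n)\hat g_n+\iota_n+O\Big(b+\frac{|\varsigma_{n+1}-\varsigma_n|}{\sqrt b}\Big)\Big], \tag{17}
$$

where $\mathbb E_n\iota_n=0$ and $|\iota_n|\le C\sqrt b$. This is a normalized gradient step with the random gain $\chi'(y_n)$.

Integration by parts gives $\varpi(\chi')=2\varpi(y^2)=\kappa_1$. Squaring the integral in (16) and passing to polar coordinates gives

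$$
\chi'(y)^2e^{-y^4/2}=2\int_0^{\pi/4}e^{-y^4\cot^2(t)/2}\,dt .
$$

Integrating in $y$ yields $\varpi(\chi'^2)=2\int_0^{\pi/4}\sqrt{\tan t}\,dt$. The bounded Lipschitz function $J=\chi'/\kappa_1-1$ therefore has $\varpi(J)=0$ and $\varpi(J^2)=\kappa_2$.

We also record the energy balance

$$
\mathbb E_nw_{n+1}^2=w_n^2-\frac{2w_n^4}{1+2w_n^2}-2b\,\phi(w_n)\bar g_n+b^2\varsigma_n^2 . \tag{18}
$$

### C.2 Proof of Theorem 2

**Step 1: increments.** Since $\varepsilon\le1$, we have $b\le1$ and $\lambda\le\sqrt b$. By (18) and Jensen's inequality, $E_n=\mathbb Ew_n^2$ satisfies

$$
E_{n+1}\le E_n-E_n^2/C+2b^{3/2}\sqrt{E_n}+K^2b^2 .
$$

This sequence decreases whenever it exceeds a sufficiently large multiple of $b$, so $E_n\le Cb$. For the full vectors it follows that

$$
\|x_{n+1}-x_n\|\le C\eta\sqrt{b_+},\qquad \|\varsigma_{n+1}-\varsigma_n\|\le C\ell\eta\sqrt{b_+}. \tag{19}
$$

With $V_n=V_n[x]$, we have $V_0=\varsigma_0^2$ and

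$$
V_{n+1}-\varsigma_{n+1}^2=\beta(V_n-\varsigma_n^2)+\nu(g_n^2-\varsigma_n^2)+\varsigma_n^2-\varsigma_{n+1}^2 .
$$

The terms $g_n^2-\varsigma_n^2$ are bounded martingale differences. Hence

$$
\|V_n-\varsigma_n^2\|\le C(\sqrt\nu+\ell\eta/\nu)\le C\varepsilon. \tag{20}
$$

**Step 2: averaging.** Let $H$ be $J$ or $J^2-\kappa_2$, and let $\Lambda\in\{\eta\lambda,\eta^2\}$. Let $j:\mathbb R^d\to[-1,1]^d$ be $C$-Lipschitz. Multiply (15) by $\Lambda j(x_n)/B_n$ and sum. Treat the difference of $\Psi$ by summation by parts and (19), and split $\hat g_n$ into its conditional mean and a martingale difference. This gives

$$
\Big\|\Lambda\sum_{k<n}j(x_k)H(y_k)\Big\|\le C\Lambda\Big(\frac{1+N\eta\sqrt{b_+}}{b_-}+\frac{\sqrt N+N\lambda}{\sqrt{b_-}}+N\sqrt{b_+}\Big)\le C\varepsilon. \tag{21}
$$

The last inequality uses $N\Lambda\le T$ and $\sqrt\Lambda\le\eta+\lambda$.

**Step 3: the martingale.** Set $W_n=\sum_{k<n}J(y_k)\zeta_k/\varsigma_k$. Since $\mathbb E_k\zeta_k^2/\varsigma_k^2=1+O(\lambda^2)$,

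$$
\langle W\rangle_n=\sum_{k<n}J(y_k)^2+O(N\lambda^2),\qquad \langle W,Z\rangle_n=\sum_{k<n}J(y_k)+O(N\lambda^2).
$$

Part 1 follows from (21) with $j=1$ and $\Lambda=\eta^2$.

**Step 4: defect.** Since $\eta_0\chi'=\eta(1+J)$, summing (17) gives

$$
\mathcal D_n[x]+\eta W_n=\eta\sum_{k<n}\Big(\frac1{r(V_k)}-\frac1{\varsigma_k}\Big)g_k-\eta\sum_{k<n}J(y_k)\frac{\bar g_k}{\varsigma_k}+R_n .
$$

Here $R_n$ collects $x_n-z_n$, the terms $\iota_k$, and the remainders in (17). By (19),

$$
\|R_n\|\le C\big(\eta/\sqrt{b_-}+\eta\sqrt{Nb_+}+N\eta b_++N\eta^2\ell\sqrt{b_+/b_-}\big)\le C\varepsilon .
$$

The first sum has norm at most $C\varepsilon$ by (9) and (20). So does the second, by (21) with $j=\nabla f/(\lambda\varsigma)$ and $\Lambda=\eta\lambda$.

For floored Adam with the added increments, (12) holds with $\mathcal D_n[x']+\eta W_n$ on its left side. Lemma 6 therefore gives $\|x_n-x_n'\|\le C\varepsilon$. Removing the floor by (10) and a union bound proves part 2.

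Without the added increments, the bound on the difference of the defects increases by $\eta\|W_n\|\le C\eta\sqrt N$. This proves part 3. ∎

## Appendix D. Uniqueness of Cubic Damping

Put $k=2/\mathsf s^2$. Differentiating the stationary mean gives

$$
\mathcal M=k\,\frac{\int_0^\infty p^2e^{-k\Phi(p)}dp}{\int_0^\infty e^{-k\Phi(p)}dp}.
$$

For $\Phi=cp^4/4$, scaling gives $\mathcal M=\kappa_1/(\mathsf s\sqrt c)$.

Conversely, suppose $\mathcal M$ is proportional to $\sqrt k$ on an interval. Since $\Phi$ grows at least linearly, both integrals are analytic in $k>0$. The proportionality therefore holds for all $k>0$.

Let $R$ be the inverse of $\Phi$ on $[0,\infty)$. For $j=0,2$,

$$
\int_0^\infty p^je^{-k\Phi(p)}dp=\frac k{j+1}\int_0^\infty R(E)^{j+1}e^{-kE}dE .
$$

The function $k^{-1/2}$ is the Laplace transform of $(\pi E)^{-1/2}$. Uniqueness of Laplace transforms thus gives, for some $A>0$,

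$$
R(E)^3=A\int_0^E(E-t)^{-1/2}R(t)\,dt . \tag{22}
$$

As $R$ is increasing, (22) implies $R(E)^2\le2A\sqrt E$. For a lower bound, let $I(E)=\int_0^ER$, which is positive for $E>0$. Equation (22) gives $I'\ge(AE^{-1/2}I)^{1/3}$. Integrating yields $I(E)\ge A'E^{5/4}$ for some $A'>0$. Hence $R(E)\ge I(E)/E\ge A'E^{1/4}$.

The infimum $r_-$ and supremum $r_+$ of $R(E)/E^{1/4}$ are therefore positive and finite. With $B=A\int_0^1(1-t)^{-1/2}t^{1/4}dt$, equation (22) gives $r_+^3\le Br_+$ and $r_-^3\ge Br_-$. So $r_-=r_+$, and $\Phi$ is a multiple of $p^4$. ∎

## Appendix E. Convergence Analysis

We return to the original units. Constants $C$ may now depend on $d$ and on the constants in the hypotheses of Theorem 4, but not on $N$. The same holds for the rates of convergence in $o(1)$. Assumption 2 gives

$$
f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\tfrac12\sum_iL_i(y_i-x_i)^2. \tag{23}
$$

### E.1 iKFAD

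Let

$$
S=\mathbb E\sum_{n<N}\bar g_n\cdot P_n\bar g_n,\qquad \delta=\frac{N^{2/q}+S}{N},\qquad m_*=\max_{n\le N}|m_n|_2 .
$$

By induction $x_n$ and $m_n$ are square integrable, so all expectations below are finite.

**Step 1: a priori bounds.** We have $u_0=|\sigma|_1^2$ and $u_n\ge(2d)^{-4}u_0$ for $n\le N$. Hence $a_n\le1-1/C$ and $\theta\le P_n\le C$.

Each coordinate of $m$ is thus dominated by a geometric convolution of the absolute gradients. Also $\mathbb E\sum_{n<N}|\bar g_n|_2^2\le S/\theta$ and $\mathbb E\max_{n<N}|\zeta_n|_2^2\le(NK_q)^{2/q}$. It follows that

$$
\mathbb E\sum_{n\le N}|m_n|_2^2\le C(N+S),\qquad \mathbb Em_*^2\le CN\delta . \tag{24}
$$

Because $u_{n+1}\ge\beta u_n$, (6) gives $P_{n+1}-P_n\le C/N$. Since $P_n$ is positive and bounded, in each coordinate

$$
\sum_{n<N}|P_{n+1}-P_n|\le C. \tag{25}
$$

In particular, $\sum_{n<N}|e_n|_2\le Cm_*$.

**Step 2: energy balance.** Fix coordinate $i$. Since $D_n\ge m_n^2/C$, Young's inequality gives $|2a_nm_n\bar g_n|\le D_n/2+C\bar g_n^2$. Using $\mathbb E_nm_{n+1}^2=(a_nm_n+\bar g_n)^2+\mathbb E_n\zeta_n^2$, we obtain

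$$
\tfrac12D_n-C\bar g_n^2\le m_n^2-\mathbb E_nm_{n+1}^2+\mathbb E_n\zeta_n^2\le\tfrac32D_n+C\bar g_n^2 . \tag{26}
$$

Sum the left inequality, first without weights and then with the geometric weights that define $u_n$. Summation by parts and (24) give

$$
\mathbb E\sum_{n<N}D_n\le2N\sigma_i^2+CS,\qquad \mathbb Eu_n\le\beta^nu_0+2\sigma_i^2+C\delta\quad(n\le N). \tag{27}
$$

**Step 3: size of the preconditioned steps.** We have

$$
\frac{\nu D_n}{u_{n+1}}=1-\frac{\beta u_n}{u_{n+1}}\le\log\frac{u_{n+1}}{\beta u_n}.
$$

By (27), $\mathbb E\log(u_N/u_0)\le\mathbb Eu_N/u_0-1\le2+C\delta$. Since $N\nu\to4\log(2d)>2$, for large $N$

$$
\mathbb E\sum_{n<N}\frac{D_n}{u_{n+1}}\le\frac{4\log(2d)+2+C\delta}{\nu}\le2N+CN\delta .
$$

Now use $P_{n+1}^2\le2/u_{n+1}+2\theta^2$, (27) and $\theta\sigma_i\le1$. They give $\mathbb E\sum_{n<N}P_{n+1}^2D_n\le8N+CN\delta$.

By (25), replacing $P_{n+1}$ with $P_n$ changes this sum by at most $Cm_*^2$. Summation by parts similarly gives $\sum_{n<N}P_n^2(m_{n+1}^2-m_n^2)\le Cm_*^2$. Multiplying the right inequality in (26) by $P_n^2$ and summing therefore yields

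$$
\mathbb E\sum_{n<N}P_n^2g_n^2\le12N+CN\delta . \tag{28}
$$

**Step 4: descent.** We have $|\nabla f(z_n)-\bar g_n|_2\le C\eta|m_n|_2$, and so

$$
\nabla f(z_n)\cdot P_n\bar g_n\ge\tfrac12\bar g_n\cdot P_n\bar g_n-C\eta^2|m_n|_2^2 .
$$

Let $F=\max_{n\le N}(f(z_n)-\inf f)$. Smoothness gives $|\nabla f(z_n)|_2^2\le CF$. Let

$$
X=\max_{n\le N}\Big|\sum_{k<n}\nabla f(z_k)\cdot P_k\zeta_k\Big|.
$$

Doob's inequality and (24) give $\mathbb EX\le C\sqrt{1+S}$.

Apply (23) to (5) and sum up to an arbitrary time. Both $F$ and $\frac\eta2\sum_{n<N}\bar g_n\cdot P_n\bar g_n$ are then at most

$$
R=\Delta+\eta^2\sum_{n<N}\sum_iL_iP_{n,i}^2g_{n,i}^2+\eta X+C\Big(\eta^3\sum_{n<N}|m_n|_2^2+\eta^2m_*^2+\eta\sqrt F\,m_*\Big).
$$

As $F\le R$, the last term is at most $R/2+C\eta^2m_*^2$. Take expectations and use (24), (28) and $\eta^2N|L|_1=\Delta$:

$$
\tfrac12\eta S\le\mathbb ER\le26\Delta+C(\delta+\eta+\eta\sqrt S)\le26\Delta+o(1)(1+\eta S).
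$$

Thus $\eta S\le53\Delta$ for large $N$, and consequently $\delta=o(1)$.

**Step 5: conclusion.** For $N/2\le n<N$, (6) and (27) give

$$
\sum_i\mathbb EP_{n,i}^{-1}\le\sum_i\sqrt{\mathbb Eu_{n,i}}\le\big(\tfrac12+\sqrt2\big)|\sigma|_1+o(1)\le2|\sigma|_1 .
$$

By Cauchy–Schwarz, $\mathcal G_N^2\le(2S/N)\cdot2|\sigma|_1\le212\,\mathcal R_N^2$. ∎

### E.2 CD

The results of Appendix C.1 apply with $s_i=1/K$ and with $K^2$ in place of $K$. Write $[X]=N^{-1}\sum_{n<N}\mathbb EX_n$, and set

$$
A_n=\frac{\chi'(y_n)}{\varsigma_n},\qquad Q=[\bar g\cdot A\bar g],\qquad \mathcal G=\big[|\bar g|_1\big],\qquad Y_i=\frac{[w_i^4]}{\theta^2}.
$$

Since $|\varsigma_{n+1}-\varsigma_n|\le C\eta_0$, the remainder inside the bracket of (17) is $O(N^{-1/3})$. So is $z_n-x_n$. By (16), each coordinate of that bracket has conditional second moment at most $\pi/2+o(1)\le2$. Summing (23) along $z_n$ therefore gives

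$$
Q\le2\sqrt{\Delta|L|_1/N}+CN^{-1/3}\mathcal G+CN^{-2/3}. \tag{29}
$$

By (16), $1/A_n\le\varsigma_n+w_n^2/\theta$. Cauchy–Schwarz then gives

$$
\mathcal G^2\le Q\sum_i\big([\varsigma_i]+\sqrt{Y_i}\big),\qquad \big[|w_i\bar g_i|\big]^2\le Q\,[w_i^2/A_i]\le CQ\theta(1+Y_i). \tag{30}
$$

For large $N$ we have $1+2w_n^2\le2$. Summing (18) and using (30) yields

$$
Y_i\le[\varsigma_i^2]+C\sqrt{(1+Y_i)Q/\theta},\qquad [\varsigma_i^2]\le\sigma_i^2+K\mathcal G . \tag{31}
$$

We apply these inequalities twice. Bounded gradients give $\mathcal G\le C$, so $Q\le C\theta$ by (29). Then (31) gives $Y_i\le C$, and (30) gives $\mathcal G^2\le CQ$. Substituting this into (29) shows that $Q\le CN^{-1/2}$ and $\mathcal G\le CN^{-1/4}$.

Now $Q/\theta=o(1)$, so (31) improves to $Y_i\le\sigma_i^2+o(1)$. Likewise (29) improves to $Q\le(2+o(1))\sqrt{\Delta|L|_1/N}$. By (30), $\mathcal G^2\le(4+o(1))\mathcal R_N^2$. Since $\mathcal G_N\le2\mathcal G$, the claim follows. ∎

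## Appendix F. Lower Bound for mSGD

Put $\epsilon=(d/N)^{1/4}\le1$ and

$$
\tau=\min\Big(N,\frac1{1-\mu}\Big),\qquad A=h\tau,\qquad A_0=\frac{\epsilon^2}4,\qquad a=\min\Big(1,\frac{A_0}A\Big).
$$

Consider, started at the origin,

$$
f(t_0,\dots,t_d)=\frac{H(at_0)}a+\frac1d\sum_{i=1}^dU(t_i).
$$

Here $H'(t)$ is $t$ clipped to $[-1,1]$, and $U'(t)$ is $t-\epsilon^{-1}-\epsilon$ clipped to $[-\epsilon,0]$. Let $L=\sigma=(1,1/d,\dots,1/d)$, and let the noise in coordinate $i$ be $\sigma_i$ times an independent uniform sign. The initial gap is $1+\epsilon^2/2\le2$. All hypotheses of Theorem 4 hold, with $K=2d$.

**Case $A\le A_0$.** The iterate is $x_n=-\sum_{j<n}c_{n,j}g_j$, with deterministic coefficients $0\le c_{n,j}\le A$. For $i\ge1$,

$$
\mathbb E|x_{n,i}|\le\frac{A(N\epsilon+\sqrt N)}d\le2A\epsilon^{-3}\le\frac1{2\epsilon}.
$$

So $x_{n,i}\le1/\epsilon$ with probability at least $1/2$, and on that event $|\partial_if(x_n)|=\epsilon/d$. Hence $\mathcal G_N\ge\epsilon/2$.

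**Case $A>A_0$.** Put $k=ha=A_0/\tau\le1/4$. Until it leaves $[-1,1]$, the process $ax_{n,0}$ coincides with the linear process $y_n=-k\sum_{j<n}\psi_{n-j}\zeta_{j,0}$, where

$$
\psi_0=0,\qquad\psi_1=1,\qquad\delta_j=\psi_j-\psi_{j-1},\qquad\delta_{j+1}-\mu\delta_j=-k\psi_j. \tag{32}
$$

Its variance $V_n=k^2\sum_{j\le n}\psi_j^2$ is nondecreasing. We claim that $A_0/100\le V_{N/2}\le V_N\le2A_0$ for large $N$.

Multiplying (32) by $\delta_{j+1}+\delta_j$ shows that

$$
E_j=\tfrac{1+\mu-k}2\,\delta_j^2+\tfrac k2(\psi_j^2+\psi_{j-1}^2)\quad\text{satisfies}\quad E_{j+1}=E_j-\tfrac{1-\mu}2(\delta_{j+1}+\delta_j)^2 .
$$

As $E_1=(1+\mu)/2\in[1/2,1]$, we get $k\psi_j^2\le2$ and $V_N\le2kN$. For $\mu<1$, the variance formula for a stationary AR(2) process also gives

$$
V_N\le\frac{k(1+\mu)}{(1-\mu)(2+2\mu-k)}\le\frac k{1-\mu}.
$$

Hence $V_N\le2k\tau=2A_0$.

For the lower bound, let $Q=V_{N/2}/k$ and $J_l=\sum_{j=1}^l\delta_j^2$. Suppose that $Q\le\tau/100$. Multiplying (32) by $\psi_j$ and summing gives

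$$
2k\sum_{j\le l}\psi_j^2=\mu\psi_l^2-\psi_{l+1}^2+\mu J_l+J_{l+1}.
$$

Thus $J_{l+1}\le2Q+\psi_{l+1}^2-\mu\psi_l^2$ for $1\le l<N/2$. Average this over $l_0\le l<N/2$, where $l_0=\lfloor N/4\rfloor$. Since $NA_0\to\infty$, for large $N$

$$
J_{l_0+1}\le2Q+\frac4N\cdot\frac{2+(1-\mu)Q}{k}\le2Q+\frac{4(2\tau+Q)}{NA_0}\le0.03\,\tau .
$$

The energy lost up to index $l_0+1$ is then at most $2(1-\mu)J_{l_0+1}\le0.06$. So $E_j\ge0.44$ for $j\le l_0+1$, and

$$
0.11N\le\sum_{j\le l_0+1}E_j\le J_{l_0+1}+Q\le0.04N .
$$

This contradiction proves the claim.

By Hoeffding's inequality, $\max_{n\le N}|y_n|>1$ has probability at most $2Ne^{-1/\epsilon^2}=o(1)$. Khintchine's inequality gives $\mathbb E|y_n|\ge\sqrt{V_n/3}$. By Cauchy–Schwarz, the exceptional event contributes $o(1)\sqrt{V_n}$ to this expectation. For large $N$ and $N/2\le n<N$, therefore,

$$
\mathbb E|\partial_0f(x_n)|\ge\tfrac12\sqrt{V_n}\ge\frac\epsilon{40}.
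$$

This proves Proposition 5. ∎
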